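\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Wrong Lebesgue Values, Nearest Neighbors,\\ and the Geometry of Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{keywords:} Nearest Neighbor algorithms, Lebesgue values, superreflexivity

\begin{abstract}
In infinite dimensions, the nearest neighbor estimate of a function can converge to a wrong value.
We show that every infinite-dimensional Banach space carries a noiseless classification problem in which it converges to the opposite label almost everywhere, however ties are broken.
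How small the support of such a problem can be depends on the norm.
We find the exact threshold, in terms of covering numbers, for all $L^p$ spaces and all non-superreflexive spaces.
Hilbert space turns out to be extremal, and the threshold characterizes superreflexivity.
\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on a metric space and $\eta$ a bounded measurable function.
A number $l$ is the \emph{Lebesgue value} of $\eta$ at $x$ when
\[
  \lim_{r\to0^+}\frac{1}{\mu(\bar B_r(x))}\int_{\bar B_r(x)}|\eta-l|\dif\mu=0 ,
\]
and $x$ is a \emph{Lebesgue point} when this holds with $l=\eta(x)$.
Cesari and Colomboni \cite[Corollary~2]{CC} proved that, for the usual tie-breaking rules, $l$ is the Lebesgue value exactly when the value of $\eta$ at the sample point nearest to $x$ converges to $l$ in mean.
Their pointwise results hold equally for Lebesgue points and Lebesgue values.
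Their theorem on the classification risk does not, because the Lebesgue value can differ from $\eta(x)$ on a set of positive measure \cite[Example~4]{CC}.
On such a set the algorithm converges, but to a false answer.

The phenomenon was discovered by Preiss \cite{Pr79}, who found sets of positive measure and zero density in Hilbert space.
Preiss, Riss and Ti\v{s}er \cite{PRT} made the density vanish uniformly, for a Gaussian measure.
These examples are the standard obstruction to nearest neighbor methods for functional data \cite{CG,KSW,GPWW}.
They exist even though measures on a separable Banach space are always determined by their values on balls \cite{PT}.
Preiss \cite{Pr83} characterized the complete separable spaces in which almost every point is always a Lebesgue point, and Pestov \cite{Pe} showed that nearest neighbor rules are inconsistent in all the others.
Inconsistency is weaker than convergence to a wrong value.
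It occurs in the Heisenberg group \cite{Pe}, whereas in any geometrically doubling space differentiation along doubling balls \cite{Hy} shows that Lebesgue values are correct almost everywhere they exist (see \cite{Al} for a related weak density property).
That argument needs the ratio $\mu(\bar B_{5r}(x))/\mu(\bar B_r(x))$ to stay bounded along a sequence of radii, which is a finite-dimensional feature.

\paragraph{Our contributions.}
We determine how far Lebesgue values can be trusted in a Banach space $E$.
Call a compact set \emph{faithful} if, for every $\mu$ and $\eta$ on it, the averages of $|\eta-\eta(x)|$ over small balls have lower limit zero at almost every $x$.
This excludes wrong Lebesgue values.
Call it \emph{reversing} if it carries a measure and a $\{0,1\}$-valued $\eta$ such that, almost everywhere, the Lebesgue value and the nearest neighbor limit both equal $1-\eta(x)$.
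Let $c(E)$ be the supremum of the $c>0$ for which every compact $K\subset E$ with covering numbers $\cN(K,2^{-n})\le(n!)^c$, $n\ge1$, is faithful.
For infinite-dimensional $E$ we prove the following (Corollaries~\ref{c:exponent} and~\ref{c:super}).
\begin{enumerate}
  \item $E$ contains a reversing set, and $1\le c(E)\le2$.
  \item $c(L^p)=\min\{p,\,p/(p-1)\}$ for $1<p<\infty$.
  \item $E$ is superreflexive if and only if $c(E)>1$ for some equivalent norm.
\end{enumerate}
For $L^p$ spaces and for non-superreflexive spaces we obtain more than the exponent.
Put $q=2^{1/c(E)}$ and take any sequence $M_n\ge1$.
If $\sum_n\sup_{k\ge n}M_k^{-1/k}=\infty$, then all compact sets with $\cN(K,q^{-n})\le M_n$ are faithful.
Otherwise, one of them is reversing (Theorem~\ref{t:exact}).
On a reversing set the risk of the $1$-Nearest Neighbor classifier can converge to one while the Bayes risk is zero (Theorem~\ref{t:risk}).

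The positive result (Theorem~\ref{t:faithful}) comes from a covering argument in which kernels replace balls.
The norm enters through a single moment inequality, with no loss in its constant.
The negative result (Theorem~\ref{t:reversing}) starts from Preiss's tree with atoms at its nodes \cite{Pr79} (see also \cite{KSW}), which already gives a one-sided example in Hilbert space.
We add two steps.
The first builds such an example from finite configurations, so that only the local structure of $E$ matters.
The second reverses both labels at once.

\paragraph{Outline of the paper.}
Section~\ref{s:main} proves the two implications and derives the exact thresholds.
Section~\ref{s:beyond} treats arbitrary Banach spaces.
Section~\ref{s:class} gives the consequences for classification.
The classical theorems we use are stated in Appendix~\ref{s:app}.

\section{Lebesgue values vs covering numbers}
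\label{s:main}

\subsection{Preliminaries and Definitions}

Throughout, $E$ is a real Banach space and $1<q\le2$.
Open and closed balls are written $B_r(x)$ and $\bar B_r(x)$.
The least number of closed balls of radius $r$ that cover $K$ is $\cN(K,r)$.
Measures and functions are Borel, and $[N]:=\{1,\dots,N\}$.

Given a probability measure $\mu$ on a compact set $K\subset E$, let $X,X_1,X_2,\dots$ be i.i.d.\ with law $\mu$.
As in \cite{CC}, $X^x_m$ denotes any measurable choice of a point nearest to $x$ among $X_1,\dots,X_m$.

\begin{definition}[Faithful and reversing sets]
A compact set $K\subset E$ is \emph{faithful} if, for every probability measure $\mu$ on $K$ and every integrable $\eta$,
\begin{equation}
\label{e:faithful}
  \liminf_{r\to0^+}\frac{1}{\mu(\bar B_r(x))}\int_{\bar B_r(x)}|\eta-\eta(x)|\dif\mu=0
  \qquad\text{for $\mu$-almost every }x .
\end{equation}
It is \emph{reversing} if there are a probability measure $\mu$ on $K$ and $\eta\colon K\to\{0,1\}$ such that, for $\mu$-almost every $x$:
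\begin{enumerate}
  \item the Lebesgue value of $\eta$ at $x$ is $1-\eta(x)$;
  \item $\P(F_m(x))\to0$, where $F_m(x)$ is the event that at least one of the points nearest to $x$ among $X_1,\dots,X_m$ has label $\eta(x)$.
\end{enumerate}
\end{definition}

Both properties are invariant under dilations.

\begin{definition}[Carleman sequences and small sets]
A sequence $M=(M_n)_{n\ge1}$ in $[1,\infty)$ is \emph{Carleman} if
\[
  \sum_{n\ge1}\ \sup_{k\ge n}M_k^{-1/k}=\infty .
\]
A compact set $K$ is \emph{$(q,M)$-small} if $\cN(K,q^{-n})\le M_n$ for all $n\ge1$.
\end{definition}

This is the series of the Denjoy--Carleman theorem \cite[Section~1.3]{Ho}.
For example, $(n\log(n+2))^n$ is Carleman and $(n\log^2(n+2))^n$ is not.

The first lemma explains what faithfulness means for the algorithm.

\begin{lemma}
\label{l:subsequence}
Let $K$ be faithful, $\mu$ a probability measure on $K$, and $\eta$ bounded.
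For $\mu$-almost every $x$, the only possible Lebesgue value of $\eta$ at $x$ is $\eta(x)$, and every choice of nearest neighbors satisfies
\[
  \liminf_{m\to\infty}\E\bigl|\eta(X^x_m)-\eta(x)\bigr|=0 .
\]
In particular, $K$ is not reversing.
\end{lemma}

\begin{proof}
Take $x$ in the support of $\mu$ at which \eqref{e:faithful} holds.
The first claim follows from the triangle inequality.
For the second, split according to whether $X^x_m\in\bar B_r(x)$, as in \cite[Lemma~2]{CC}.
For $r\ge0$ this gives
\[
  \E\bigl|\eta(X^x_m)-\eta(x)\bigr|
  \le m\int_{\bar B_r(x)}|\eta-\eta(x)|\dif\mu+2\|\eta\|_\infty e^{-m\mu(\bar B_r(x))} .
\]
If $x$ is an atom, take $r=0$.
Otherwise fix $H>0$, take $m=\lceil H/\mu(\bar B_r(x))\rceil$, and let $r\to0$ along radii that realize \eqref{e:faithful}.
Then $m\to\infty$, and the lower limit is at most $2\|\eta\|_\infty e^{-H}$.
Let $H\to\infty$.
\end{proof}

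\subsection{Carleman $\implies$ faithful}
\label{s:positive}

The only information we need about the norm is the following.

\begin{definition}[Dispersion]
$E$ has \emph{dispersion at most $q$} if there is $p\in[1,\infty)$ such that, for all $n$ and all $x_1,\dots,x_n\in E$,
\begin{equation}
\label{e:dispersion}
  \frac1{n^2}\sum_{i,j=1}^n\|x_i-x_j\|^p\le\frac{q^p}{n}\sum_{i=1}^n\|x_i\|^p .
\end{equation}
\end{definition}

\begin{assumption}
\label{a:small}
In Section~\ref{s:positive}, \eqref{e:dispersion} holds, $M$ is Carleman, and $\mu$ is a probability measure on a compact set $K\subset E$.
For each $k\ge1$, $K$ can be partitioned into at most $M_k$ Borel sets of diameter at most $q^{-k}$.
\end{assumption}

For $x,y\in K$ and $k\ge0$, define
\[
  \varphi_k(x,y):=\exp\bigl(-q^{kp}\|x-y\|^p\bigr),
  \qquad
  P_k(x):=\int\varphi_k(x,y)\dif\mu(y),
\]
and, for $k\ge1$,
\[
  \theta_k(x):=\frac{P_k(x)}{P_{k-1}(x)}\in(0,1],
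  \qquad
  g_k(x):=\min\{\theta_k(x),\,k^{-1/2}\} .
\]

We will cover a set by weighted kernels with bounded overlap.
Lemma~\ref{l:one-scale} shows that, at scale $k$, we can cover about a fraction $\theta_k$ of the mass with overlap at most one.
Lemma~\ref{l:divergence} shows that these fractions have an infinite sum.
Proposition~\ref{p:covering} then adds the scales one at a time and stops wherever enough has been covered.
The cap $k^{-1/2}$ in $g_k$ pays for the interaction between nearby scales.

The next estimate plays the role that Stone's lemma \cite{St} plays in Euclidean space.

\begin{lemma}
\label{l:one-scale}
For all $k\ge1$ and $z\in K$,
\[
  I:=\int\frac{\varphi_k(y,z)}{P_{k-1}(y)}\dif\mu(y)\le1 .
\]
\end{lemma}

\begin{proof}
Let $a(y):=\varphi_k(y,z)^{1/2}$ and $v:=a/P_{k-1}$.
These functions are positive and continuous on $K$, and $\dif\sigma:=I^{-1}av\dif\mu$ is a probability measure.
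Apply \eqref{e:dispersion} to an i.i.d.\ sample from $\sigma$, translated by $-z$.
Taking expectations and letting $n\to\infty$ gives
\[
  \Delta:=q^p\int\|y-z\|^p\dif\sigma(y)-\iint\|y-y'\|^p\dif\sigma(y)\dif\sigma(y')\ge0 .
\]
By Jensen's inequality,
\[
  \iint\frac{\varphi_{k-1}(y,y')}{a(y)\,a(y')}\dif\sigma(y)\dif\sigma(y')
  \ge\exp\bigl(q^{(k-1)p}\Delta\bigr)\ge1 .
\]
Multiply by $I^2$ and use $2v(y)v(y')\le v(y)^2+v(y')^2$:
\[
  I^2\le\iint\varphi_{k-1}(y,y')\,v(y)\,v(y')\dif\mu(y)\dif\mu(y')
  \le\int v^2P_{k-1}\dif\mu=I .\qedhere
\]
\end{proof}

\begin{lemma}
\label{l:divergence}
For $\mu$-almost every $x$, we have $\sum_k g_k(x)=\infty$.
\end{lemma}

\begin{proof}
The cells of the $k$-th partition with mass less than $2^{-k}/M_k$ have total mass at most $2^{-k}$.
By the Borel--Cantelli lemma, almost every $x$ satisfies $P_k(x)\ge e^{-1}2^{-k}/M_k$ for all large $k$.
Fix such an $x$ and omit it from the notation.
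Since $M$ is Carleman,
\begin{equation}
\label{e:carleman-P}
  \sum_n\ \sup_{k\ge n}P_k^{1/k}=\infty .
\end{equation}

Suppose that $G:=\sum_kg_k<\infty$.
Then at most $G\sqrt n$ indices $k\le n$ have $\theta_k>k^{-1/2}$.
For these, $\theta_k\le1\le\sqrt n\,g_k$, and for the others $\theta_k=g_k$.
Let $(g_k^*)$ be the non-increasing rearrangement of $(g_k)$.
We get
\[
  P_n^{1/n}\le(\theta_1\cdots\theta_n)^{1/n}\le n^{G/(2\sqrt n)}\,(g_1^*\cdots g_n^*)^{1/n} .
\]
The first factor on the right is bounded.
The second is non-increasing in $n$, and summable by Carleman's inequality (A1).
This contradicts \eqref{e:carleman-P}.
\end{proof}

\begin{proposition}
\label{p:covering}
There is $\Gamma=\Gamma(p,q)$ with the following property.
Let $\nu$ be a finite measure on $K$, $A\subset K$ a Borel set, and $\delta>0$.
If $\mu(\bar B_r(x))\le\nu(\bar B_r(x))$ for all $x\in A$ and $0<r<\delta$, then $\mu(A)\le\Gamma\nu(K)$.
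\end{proposition}

\begin{proof}
Put $T:=3/(1-q^{-p})$ and
\[
  \tau_k:=(T\log k)^{1/p}q^{-k},\qquad
  \psi_k(x,y):=\varphi_k(x,y)\,\I_{\{\|x-y\|\le\tau_k\}} .
\]
Choose $k_0\ge2$ such that $\tau_k<\delta$ for $k\ge k_0$.
The numbers $\e_j:=2T\bigl((1+q^{-j})^p-1\bigr)$ are summable.
Choose $j_0\ge1$ such that $\e_j\le1$ for $j\ge j_0$.
For $k\ge k_0$, define recursively
\begin{align*}
  A_k&:=\Bigl\{x\in A:\ \theta_k(x)\ge k^{-2},\
        \sum_{i=k_0}^{k-j_0}\bigl(1+\e_{k-i}\sqrt k\bigr)U_i(x)\le2\Bigr\},\\
  U_k(z)&:=\int_{A_k}\frac{g_k(y)}{P_k(y)}\,\varphi_k(y,z)\dif\mu(y) .
\end{align*}
Define $L_k$ like $U_k$, with $\psi_k$ in place of $\varphi_k$.
Let $U:=\sum_kU_k$ and $L:=\sum_kL_k$.
Since $g_k/P_k\le1/P_{k-1}$, Lemma~\ref{l:one-scale} gives $0\le L_k\le U_k\le1$ on $K$.

\emph{Step 1: comparison with $\nu$.}
If $\|y-z\|>\tau_k$, then $\varphi_k(y,z)\le k^{-3}\varphi_{k-1}(y,z)$.
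Hence, for $y\in A_k$,
\[
  \int\psi_k(y,z)\dif\mu(z)\ge P_k(y)-k^{-3}P_{k-1}(y)\ge P_k(y)/2 .
\]
Moreover, for $0<t<1$ the set $\{z\in K:\psi_k(y,z)\ge t\}$ is a closed ball of $K$ centered at $y$, with radius in $(0,\delta)$.
Integrating the hypothesis over $t$ shows that the $\mu$-integral of $\psi_k(y,\cdot)$ is at most its $\nu$-integral.
By Tonelli's theorem,
\begin{equation}
\label{e:masses}
  \int U_k\dif\mu=\int_{A_k}g_k\dif\mu\le2\int L_k\dif\mu\le2\int L_k\dif\nu .
\end{equation}

\emph{Step 2: $L\le j_0+2$ on $K$.}
It suffices to bound $\sum_{i\le k}L_i(z)$ when $L_k(z)>0$.
In that case some $x\in A_k$ satisfies $\|x-z\|\le\tau_k$.
Let $k_0\le i\le k-j_0$ and $R:=(T\log k)^{1/p}q^{-i}$, so that $\tau_i\le R$ and $\tau_k=Rq^{i-k}$.
The function $s\mapsto(s+\tau_k)^p-s^p$ is non-decreasing.
Thus, whenever $\|y-z\|\le\tau_i$,
\[
  q^{ip}\bigl(\|y-x\|^p-\|y-z\|^p\bigr)\le q^{ip}\bigl((R+\tau_k)^p-R^p\bigr)=\tfrac12\e_{k-i}\log k .
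\]
Since $t^\e\le1+\e t$ for $t\ge1$ and $0\le\e\le1$, it follows that
\[
  \psi_i(y,z)\le\bigl(1+\e_{k-i}\sqrt k\bigr)\varphi_i(y,x)\qquad\text{for all }y\in K .
\]
Therefore $L_i(z)\le(1+\e_{k-i}\sqrt k)U_i(x)$.
These terms add up to at most $2$, because $x\in A_k$.
At most $j_0$ terms remain, and each is at most $1$.

\emph{Step 3: $U>1$ almost everywhere on $A$.}
By \eqref{e:masses} and Step~2, $\sum_k\I_{A_k}g_k$ is integrable, hence finite almost everywhere.
Take $x\in A$ with $U(x)\le1$.
If $x\notin A_k$, then either $g_k(x)<k^{-2}$, or the second condition defining $A_k$ fails.
In the latter case,
\[
  g_k(x)\le k^{-1/2}<\sum_{i=k_0}^{k-j_0}\e_{k-i}U_i(x) .
\]
Consequently,
\[
  \sum_{k\ge k_0:\ x\notin A_k}g_k(x)\le\sum_kk^{-2}+U(x)\sum_{j\ge j_0}\e_j<\infty .
\]
So $\sum_kg_k<\infty$ almost everywhere on $A\cap\{U\le1\}$.
By Lemma~\ref{l:divergence}, this set is null.

The three steps give $\mu(A)\le\int U\dif\mu\le2\int L\dif\nu\le2(j_0+2)\nu(K)$.
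\end{proof}

\begin{theorem}
\label{t:faithful}
If $E$ has dispersion at most $q$ and $M$ is Carleman, then every $(q,M)$-small subset of $E$ is faithful.
\end{theorem}

\begin{proof}
After dilating the set by $1/2$, Assumption~\ref{a:small} holds for every probability measure $\mu$ on it.
For an integrable $f\ge0$, let $\underline Df(x)$ be the lower limit of the averages of $f$ over $\bar B_r(x)$ as $r\to0^+$.
For $t,\delta>0$, let $A(\delta)$ be the set of points of the support at which these averages are at least $t$ for all $r\in(0,\delta)$.
This set is Borel, since right-continuity allows us to use rational radii.
Apply Proposition~\ref{p:covering} to $A(\delta)$ and $\dif\nu=t^{-1}f\dif\mu$, and let $\delta\downarrow0$.
We obtain
\[
  \mu(\underline Df>t)\le\Gamma\|f\|_{L^1(\mu)}/t .
\]
Now let $\eta$ be integrable, $h$ continuous, and $f:=|\eta-h|$.
The lower limit in \eqref{e:faithful} is at most $\underline Df(x)+f(x)$.
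So it exceeds $2t$ only inside a set of measure at most $(\Gamma+1)\|\eta-h\|_{L^1(\mu)}/t$.
Continuous functions are dense in $L^1(\mu)$ and $t$ is arbitrary, which proves \eqref{e:faithful}.
\end{proof}

\subsection{Not Carleman $\implies$ reversing}

The counterexamples are assembled from the following finite configurations.
For a word $w$, let $w|j$ be its prefix of length $j$.

\begin{definition}[$q$-trees]
\label{d:trees}
$E$ \emph{has $q$-trees} if the following holds for every closed subspace $F\subset E$ of finite codimension, every $t<q$, all integers $\ell,N\ge1$, and all $R_1>\dots>R_\ell>0$.
There are points $x_u\in F$, indexed by the words $u$ over $[N]$ of length at most $\ell$, such that for all $w,w'\in[N]^\ell$ and $j\in[\ell]$:
\begin{align}
  \|x_w-x_{w|(j-1)}\|&\le R_j ,\label{e:tree-radius}\\
  \|x_w-x_{w'}\|&\ge tR_j\quad\text{if $w$ and $w'$ first differ at position $j$.}\label{e:tree-sep}
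\end{align}
\end{definition}

Such a space is infinite-dimensional, since otherwise we could take $F=\{0\}$.

If $R_{j-1}<tR_j$, a growing ball around a leaf $x_w$ reaches the ancestor $x_{w|(j-2)}$ before it reaches any leaf that branches off at position $j$.
A mass placed at that ancestor can dominate the ball, and it is cheap because many branches share it.
This is the mechanism of Preiss's example.

To get a limit, it has to work at every small radius, including the radii at which one finite tree ends and the next begins.
The usual way of joining finite trees in a Banach space (see \cite{Ba}) distorts distances by a constant factor, which would destroy the inequality $R_{j-1}<tR_j$.
We avoid estimating the joint geometry of consecutive trees.
Near a junction, the centers used for one tree also record the first few letters of the next.
This requires more centers, and we compensate by increasing the branching on those levels.
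Junctions are so rare that the covering numbers barely change.

\begin{lemma}
\label{l:gluing}
Suppose that $E$ has $q$-trees.
Let $(a_n)$ be a non-decreasing sequence of integers with $2\le a_n\le n^2$ for large $n$, and put $r_n:=(n+\frac12)q^{-n}$.
For every sufficiently large power of two $n_0$, there are a compact set $C\subset E$, a probability measure $\mu_0$ on $C$, pairwise disjoint finite sets $Z_n\subset E\setminus C$, and positive integers $\Pi_n$ with $\Pi_{n+1}\ge2\Pi_n$ $(n\ge n_0)$, such that:
\begin{enumerate}
  \item[(i)] $\mu_0(\bar B_{r_{n-1}}(x))\le1/\Pi_n$ for all $x\in C$;
  \item[(ii)] $|Z_n|\le\Pi_n/a_n$, the balls $B_{r_n}(z)$ with $z\in Z_n$ cover $C$, and each of them meets $C$;
  \item[(iii)] $D:=C\cup\bigcup_nZ_n$ lies in $\bar B_{1/2}(0)$, and $\cN(D,q^{-n})\le(2a_n)^n$ for large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R_n:=nq^{-n}$ and write $n_0=2^{i_0}$.
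Split the levels $n\ge n_0$ into blocks $I_i:=\{2^i,\dots,2^{i+1}-1\}$.
The \emph{head} of $I_i$ consists of its first $i^2$ elements, and its \emph{tail} of the last $i^2$.
If $i_0$ is large, heads and tails are disjoint, $R_n$ and $r_n$ decrease strictly for $n\ge n_0-1$, and for all $i\ge i_0$,
\begin{equation}
\label{e:tails}
  \sum_{j>i}R_{2^j}<\tfrac12q^{-2^{i+1}+i^2},
  \qquad
  R_{2^{i+1}+(i+1)^2}+\sum_{j>i+1}R_{2^j}<\tfrac12q^{-2^{i+1}} .
\end{equation}
If $n$ is in the tail of $I_i$, let $J_n$ be the product of the $a_k$ over the head of $I_{i+1}$.
Otherwise let $J_n:=1$.
Define
\[
  N_n:=a_nJ_n,\qquad\Pi_n:=N_{n_0}\cdots N_n,\qquad\Pi_{n_0-1}:=1 .
\]
Note that $N_k=a_k$ when $k$ is in a head.

\emph{Construction.}
Start with $E_{i_0}:=E$, and choose $\kappa_i\in(0,1)$ with $\kappa_i^2>1-2^{-i-2}$.
Given a closed subspace $E_i$ of finite codimension, apply Definition~\ref{d:trees} in $E_i$ with $t=\kappa_iq$, radii $(R_n)_{n\in I_i}$, and $N=\max_{n\in I_i}N_n$.
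Call the resulting points $x^i_u$, and translate them so that $x^i_\varnothing=0$.
They span a finite-dimensional space $G_i$.
As in Mazur's construction of basic sequences, choose finitely many functionals of norm one whose maximum modulus at each $y\in G_i$ is at least $\kappa_i\|y\|$.
Let $E_{i+1}$ be the intersection of $E_i$ with their kernels.
Then
\begin{equation}
\label{e:mazur}
  \|y+y'\|\ge\kappa_i\|y\|\qquad\text{for }y\in G_i,\ y'\in E_{i+1} .
\end{equation}
For $\omega\in\prod_{n\ge n_0}[N_n]$, let $\omega^i$ be its restriction to $I_i$, and set
\[
  \Phi(\omega):=\sum_{i\ge i_0}x^i_{\omega^i} .
\]
The series converges uniformly, because its $i$-th term has norm at most $R_{2^i}$.
So $\Phi$ is continuous.
Let $C$ be its range and $\mu_0$ the image of the uniform product measure.

\emph{Proof of (i).}
Suppose that $\omega$ and $\omega'$ first differ at level $k\in I_i$.
The earlier blocks cancel in $\Phi(\omega)-\Phi(\omega')$, and the later ones contribute an element of $E_{i+1}$.
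By \eqref{e:tree-sep} and \eqref{e:mazur},
\[
  \|\Phi(\omega)-\Phi(\omega')\|\ge\kappa_i^2qR_k>\Bigl(1-\frac1{2k}\Bigr)kq^{1-k}=r_{k-1} .
\]
Hence $\|\Phi(\omega)-\Phi(\omega')\|\le r_{n-1}$ forces $\omega_k=\omega'_k$ for all $k\le n$.

\emph{Proof of (ii).}
Let $n\in I_i$.
Given $\omega$, let $u:=(\omega_k)_{2^i\le k<n}$, and let $u'$ be the restriction of $\omega$ to the head of $I_{i+1}$.
Define
\[
  z_n(\omega):=\sum_{j<i}x^j_{\omega^j}+x^i_u+
  \begin{cases}
    x^{i+1}_{u'}&\text{if $n$ is in the tail of $I_i$},\\
    0&\text{otherwise.}
  \end{cases}
\]
The map $z_n$ takes at most $\Pi_{n-1}J_n=\Pi_n/a_n$ values.
Use \eqref{e:tree-radius}, together with the second inequality in \eqref{e:tails} if $n$ is in the tail and the first otherwise.
In both cases,
\[
  \sup_\omega\|\Phi(\omega)-z_n(\omega)\|<R_n+\tfrac12q^{-n}=r_n .
\]
Let $Z_n$ be the range of $z_n$.
The compact set $C$ is nowhere dense in $E$.
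We can therefore move the points of the sets $Z_n$ slightly, keeping the strict inequality, so that these sets are disjoint from $C$ and from one another.

\emph{Proof of (iii).}
Points of $D$ have norm at most $r_{n_0}+\sum_{i\ge i_0}R_{2^i}$, which is at most $1/2$ for large $i_0$.
By (ii), every point of $D$ is within $2r_k$ of $Z_{n_0}\cup\dots\cup Z_k$.
Thus $\cN(D,2r_k)\le\sum_{j=n_0}^k\Pi_j/2\le\Pi_k$.
Given a large $n$, choose $k=n+O(\log n)$ with $2r_k\le q^{-n}$.
Only $O(\log^3n)$ levels $j\le k$ have $J_j>1$, and each of them has $\log J_j=O(\log^3n)$.
Therefore
\[
  \cN(D,q^{-n})\le\Pi_k\le a_n^n\,k^{2(k-n)}\exp\bigl(O(\log^6n)\bigr)\le(2a_n)^n
\]
for large $n$.
\end{proof}

Atoms on the sets $Z_n$ would now make the density of $C$ vanish, but the atoms themselves would be Lebesgue points.
We replace each of them by a small copy of the whole construction, with the labels exchanged.

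\begin{theorem}
\label{t:reversing}
If $E$ has $q$-trees and $M$ is not Carleman, then $E$ contains a $(q,M)$-small reversing set.
\end{theorem}

\begin{proof}
The numbers $b_n:=\inf_{k\ge n}M_k^{1/k}$ are non-decreasing and satisfy $b_n^n\le M_n$ and $\sum_n1/b_n<\infty$.
Apply Lemma~\ref{l:gluing} with $a_n:=\min\{n^2,\lfloor b_n/4\rfloor\}$.
Since $\sum_{n\ge n_0}1/a_n<\infty$, there are positive numbers $\lambda_n\to\infty$ with $\sum_{n\ge n_0}\lambda_n/a_n\le1/2$.
Let $Z:=\bigcup_nZ_n$, and put $h_z:=\lambda_n/\Pi_n$ for $z\in Z_n$.
By (ii), $\sum_zh_z\le1/2$.

\emph{The set.}
Each $Z_n$ is finite, misses $C$, and lies within $r_n$ of $C$.
So every $z\in Z$ is isolated in $D$.
Choose distinct positive integers $k_z$ so large that $s_z:=q^{-k_z}\le1/2$ and:
\begin{enumerate}
  \item[(a)] the balls $\bar B_{2s_z}(z)$ are pairwise disjoint and miss $C$;
  \item[(b)] $s_z\le r_n-\max_{x\in C}\dist(x,Z_n)$ for $z\in Z_n$.
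\end{enumerate}
Let $B:=\bar B_1(0)$ and $f_z(y):=z+s_zy$.
Then $f_z(B)\subset B$ and $f_z(2B)\subset2B$.
For a finite word $w=z_1\dots z_j$ over $Z$, possibly empty, put
\[
  f_w:=f_{z_1}\circ\dots\circ f_{z_j},\qquad k_w:=k_{z_1}+\dots+k_{z_j},\qquad C_w:=f_w(C) .
\]
Let $K\subset B$ be the closure of $\bigcup_wC_w$.

If $u$ is the longest prefix of $w$ with $k_u\le n$, then $C_w$ lies within $q^{-n}$ of $f_u(D)$.
There are at most $2^n$ words with $k_u\le n$, because the $k_z$ are distinct.
Each $f_u$ is $1$-Lipschitz, so (iii) gives
\[
  \cN(K,2q^{-n})\le2^n\cN(D,q^{-n})\le(4a_n)^n\le M_n
\]
for large $n$.
Thus $K$ is compact, and a sufficiently small dilate of $K$ is $(q,M)$-small.
It remains to show that $K$ is reversing.

\emph{The measure and the labels.}
Removing the longest common prefix of two words and using (a), we see that
\begin{equation}
\label{e:isolation}
  C_u\cap f_w(2B)=\varnothing\qquad\text{unless $w$ is a prefix of $u$.}
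\end{equation}
In particular, the sets $C_w$ are pairwise disjoint.
Let $\eta$ be the indicator of the union of the $C_w$ over words of odd length.

For $z\in Z$, choose $n(z)\ge n_0$ with $r_{n(z)-1}<\dist(f_z(B),C)$, and put $\delta_z:=1/\Pi_{n(z)}$.
Set $\gamma_\varnothing=\delta_\varnothing:=1$ and, for $w=z_1\dots z_j$,
\[
  \gamma_w:=h_{z_1}\cdots h_{z_j}\,\delta_{z_1}\cdots\delta_{z_{j-1}},\qquad\delta_w:=\delta_{z_j} .
\]
Then $\sum_{w\ne\varnothing}\gamma_w\le\sum_{j\ge1}2^{-j}=1$, and $\gamma_{wu}=\gamma_w\delta_w\gamma_u$ for $u\ne\varnothing$.
Let $\nu_1$ and $\nu_2$ be the sums of the measures $\gamma_w(f_w)_*\mu_0$ over nonempty words of odd and even length, respectively.
Let $\mu$ be $\mu_0+\nu_1+\nu_2$, normalized to have mass one.

\emph{Lebesgue values.}
Take $y\in C$ and $n\ge n_0$.
By (b), $\bar B_{r_n}(y)$ contains $f_z(B)$ for some $z\in Z_n$.
Hence
\begin{equation}
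\label{e:odd}
  \nu_1(\bar B_{r_n}(y))\ge\lambda_n/\Pi_n .
\end{equation}
The words beginning with $z$ contribute at most $h_z\delta_z$ to $\nu_2$, all of it inside $f_z(B)$.
If $f_z(B)$ meets $\bar B_{r_{n-1}}(y)$, then $n<n(z)$, and so $\delta_z\le1/\Pi_n$.
Together with (i), this gives
\begin{equation}
\label{e:even}
  (\mu_0+\nu_2)(\bar B_{r_{n-1}}(y))\le2/\Pi_n .
\end{equation}

Almost every $x$ has the form $f_w(y)$ with $y\in C$.
By \eqref{e:isolation}, the restriction of $\mu$ to $f_w(2B)$ is a positive multiple of $(f_w)_*(\mu_0+\delta_w\nu_1+\delta_w\nu_2)$.
The part carrying the label $\eta(x)$ comes from $\mu_0+\delta_w\nu_2$.
Put $\rho_n:=q^{-k_w}r_n$.
By \eqref{e:odd} and \eqref{e:even}, there are $\alpha,\beta>0$, depending on $w$, such that for large $n$,
\begin{equation}
\label{e:two-balls}
  \mu(\bar B_{\rho_n}(x))\ge\frac{\alpha\lambda_n}{\Pi_n},
  \qquad
  \mu\bigl(\bar B_{\rho_{n-1}}(x)\cap\{\eta=\eta(x)\}\bigr)\le\frac{\beta}{\Pi_n} .
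\end{equation}
For $\rho_n\le r\le\rho_{n-1}$, the proportion of $\bar B_r(x)$ with label $\eta(x)$ is therefore at most $\beta/(\alpha\lambda_n)$, which tends to zero.
The Lebesgue value at $x$ is $1-\eta(x)$.

\emph{Nearest neighbors.}
Fix $\Lambda>0$.
Choose $n_1$ such that \eqref{e:two-balls} holds and $\lambda_n\ge\Lambda$ for $n\ge n_1$.
By \eqref{e:two-balls}, $x$ is not an atom.
If a nearest sample point lies at a distance in $(\rho_n,\rho_{n-1}]$ from $x$, then the other $m-1$ points miss $\bar B_{\rho_n}(x)$.
A union bound gives, for $m\ge2$,
\[
  \P(F_m(x))\le\bigl(1-\mu(\bar B_{\rho_{n_1}}(x))\bigr)^m+\sum_{n>n_1}\frac{m\beta}{\Pi_n}e^{-t_n},
  \qquad t_n:=\frac{(m-1)\alpha\Lambda}{\Pi_n} .
\]
Since $t_{n+1}\le t_n/2$ and $te^{-t}\le\min\{t,1/t\}$, we have $\sum_nt_ne^{-t_n}\le4$.
Thus $\limsup_m\P(F_m(x))\le8\beta/(\alpha\Lambda)$.
Let $\Lambda\to\infty$.
\end{proof}

\subsection{Dispersion and trees in classical spaces}

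We now verify the two geometric hypotheses.
For $1\le p<\infty$, put
\[
  q_p:=2^{\max\{1/p,\,1-1/p\}} .
\]
The second part of the next proposition is a known inequality (see \cite{WW}); we include its short proof.

\begin{proposition}
\label{p:dispersion}
Every Banach space has dispersion at most $2$.
Every $L^p$ space, $1\le p<\infty$, has dispersion at most $q_p$.
Every uniformly convex space has dispersion at most $q$ for some $q<2$.
\end{proposition}

\begin{proof}
The first claim is the triangle inequality, with exponent $1$.

For the second, give $[n]$ and $[n]^2$ their uniform probability measures.
The operator $(t_i)\mapsto(t_i-t_j)$ from $L^p([n])$ to $L^p([n]^2)$ has norm at most $2$ for $p=1,\infty$, and at most $\sqrt2$ for $p=2$.
By the Riesz--Thorin theorem its norm is at most $q_p$.
This is \eqref{e:dispersion} for scalars, and integration gives it in $L^p$.

If $E$ is uniformly convex, so is $\ell_2(E)$, by (A2).
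Hence there is $q\in(1,2)$ such that unit vectors of $\ell_2(E)$ with $\|f-g\|>q$ satisfy $\|f+g\|<1/2$.
Take $x_1,\dots,x_n$ with $n^{-1}\sum_i\|x_i\|^2=1$.
Define unit vectors $f_1,f_2,f_3$, indexed by $[n]^3$, by $f_s(i_1,i_2,i_3):=n^{-3/2}x_{i_s}$.
Their three mutual distances equal $d:=(n^{-2}\sum_{i,j}\|x_i-x_j\|^2)^{1/2}$.
If $d>q$, then $d=\|f_2-f_3\|\le\|f_1+f_2\|+\|f_1+f_3\|<1$, which is absurd.
So \eqref{e:dispersion} holds with exponent $2$.
\end{proof}

Recall that $\ell_p$ is \emph{finitely representable} in $E$ if, for all $n$ and $\e>0$, $E$ has a subspace $(1+\e)$-isomorphic to $\ell_p^n$.
The second construction below follows Bourgain's embedding of trees \cite{Bo}.

\begin{proposition}
\label{p:trees}
If $\ell_p$ is finitely representable in $E$, $1\le p<\infty$, then $E$ has $q_p$-trees.
If $E$ is not superreflexive, then it has $2$-trees.
\end{proposition}

\begin{proof}
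Fix the data of Definition~\ref{d:trees} and put $R_{\ell+1}:=0$.
In both cases we choose vectors $y_u$ for the nonempty words $u$, choose numbers $c_j>0$, and set $x_u:=\sum_{j=1}^{|u|}c_jy_{u|j}$.

Finite-dimensional $\ell_p$ spaces contain arbitrarily many unit vectors at mutual distance $q_p$.
For $p\le2$ take basis vectors, and for $p\ge2$ take normalized Rademacher functions.
Choose such a family $(y_u)_{u\in[N]^j}$ for each $j$, using disjoint sets of coordinates for different $j$.
Put $c_j:=(R_j^p-R_{j+1}^p)^{1/p}$.
The norms in \eqref{e:tree-radius} and \eqref{e:tree-sep} are then exactly $R_j$ and $q_pR_j$.
To move this configuration into $F$, it suffices that $\ell_p$ be finitely representable in $F$.
Suppose that $F$ has codimension $k$, and split an almost isometric copy of $\ell_p^{(k+1)n}$ in $E$ into $n$ blocks of $k+1$ coordinates.
Each block contains a nonzero vector of $F$, and these vectors span an equally good copy of $\ell_p^n$.

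If $E$ is not superreflexive, neither is $F$.
Take vectors in $F$ as in (A3), with $2(1-\e)>t$, and index them by the nonempty words of length at most $\ell$ in lexicographic order.
Put $c_j:=R_j-R_{j+1}$.
The triangle inequality gives \eqref{e:tree-radius}.
Suppose that $w<w'$ first differ at position $j$.
Consider the signed sum in (A3) whose sign changes just after $w$, and a functional $f$ of norm one that norms it.
Then $f(y_u)>1-\e$ for $u\le w$, and $f(y_u)<-(1-\e)$ for $u>w$.
For $i\ge j$ we have $w|i\le w<w'|i$.
Hence $f(x_w-x_{w'})\ge2(1-\e)\sum_{i\ge j}c_i>tR_j$.
\end{proof}

\subsection{Carleman $\iff$ faithful}

For $L^p$ spaces and for non-superreflexive spaces the two constants agree, and the threshold is exact.

\begin{theorem}
\label{t:exact}
Let $E$ be an infinite-dimensional $L^p$ space, $1\le p<\infty$, and $q=q_p$; or let $E$ be a non-superreflexive Banach space and $q=2$.
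For every sequence $M$ in $[1,\infty)$, the following are equivalent:
\begin{enumerate}
  \item $M$ is Carleman;
  \item every $(q,M)$-small subset of $E$ is faithful;
  \item for every probability measure on a $(q,M)$-small subset of $E$ and every bounded $\eta$, the points $x$ at which $\eta$ has a Lebesgue value other than $\eta(x)$ form a null set;
  \item no $(q,M)$-small subset of $E$ is reversing.
\end{enumerate}
\end{theorem}

\begin{proof}
An infinite-dimensional $L^p$ space contains $\ell_p$ isometrically.
So in both cases Propositions~\ref{p:dispersion} and~\ref{p:trees} show that $E$ has dispersion at most $q$ and has $q$-trees.
Now $1\Rightarrow2$ is Theorem~\ref{t:faithful}, $2\Rightarrow3$ is Lemma~\ref{l:subsequence}, $3\Rightarrow4$ is immediate, and $4\Rightarrow1$ is Theorem~\ref{t:reversing}.
\end{proof}

The second case includes $L^\infty[0,1]$, $c_0$ and $C[0,1]$, with any equivalent norm.

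\section{Beyond $L^p$ spaces}
\label{s:beyond}

We now turn to the exponent $c(E)$ defined in the introduction.

\begin{corollary}
\label{c:exponent}
Let $E$ be an infinite-dimensional Banach space.
\begin{enumerate}
  \item If $M$ is not Carleman, $E$ contains a $(\sqrt2,M)$-small reversing set. If $M$ is Carleman, Hilbert space contains none.
  \item We have $1\le c(E)\le2$.
  \item If $E$ is an $L^p$ space with $1<p<\infty$, then $c(E)=\min\{p,\,p/(p-1)\}$.
  \item If $E$ is uniformly convex, then $c(E)>1$. If $E$ is not superreflexive, then $c(E)=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Dvoretzky's theorem (A4) and Proposition~\ref{p:trees}, $E$ has $\sqrt2$-trees.
The first claim follows from Theorems~\ref{t:reversing} and~\ref{t:exact}.

Write $q=2^s$.
Suppose that $E$ has dispersion at most $q$ and that $\cN(K,2^{-j})\le(j!)^{1/s}$ for all $j$.
Then $K$ is $(q,M)$-small for $M_n:=(\lceil sn\rceil!)^{1/s}$.
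This sequence is Carleman, because $M_n^{1/n}=O(n)$.
Theorem~\ref{t:faithful} gives $c(E)\ge1/s$.

Suppose instead that $E$ has $q$-trees, and let $c>1/s$.
The sequence $M_n:=(\lfloor s(n-1)\rfloor!)^c$ is not Carleman, because $M_n^{1/n}$ has order $n^{cs}$.
The reversing set of Theorem~\ref{t:reversing} satisfies $\cN(K,2^{-j})\le M_{\lceil j/s\rceil}\le(j!)^c$.
Hence $c(E)\le1/s$.

The remaining claims now follow from Propositions~\ref{p:dispersion} and~\ref{p:trees}.
\end{proof}

\begin{corollary}
\label{c:super}
A Banach space $E$ is superreflexive if and only if it has an equivalent norm for which $c(E)>1$.
\end{corollary}

\begin{proof}
A finite-dimensional space is superreflexive, and it has $c(E)=\infty$ by the Lebesgue--Besicovitch theorem.
In infinite dimensions, combine the last part of Corollary~\ref{c:exponent} with (A5).
\end{proof}

We do not know a geometric formula for $c(E)$ that covers every norm on a superreflexive space.

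\section{Lebesgue values and nearest neighbor classification}
\label{s:class}

Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d.\ in $K\times\{0,1\}$, with regression function $\eta(x):=\P(Y=1\mid X=x)$.
The $1$-Nearest Neighbor classifier returns the label $\hat Y_m$ of a point nearest to $X$ among $X_1,\dots,X_m$.
Ties are broken by an \emph{ISIMIN} if the selected index is a measurable function of the distances $\|X-X_i\|$ and of a random variable independent of the data \cite{CC}.

We use two results of \cite{CC}.
First, if $x$ is in the support and $\eta(X^x_m)\to\eta(x)$ in mean, then $x$ is a Lebesgue point (their Theorem~1).
Second, if almost every point is a Lebesgue point and ties are broken by an ISIMIN, then (their Theorem~8)
\begin{equation}
\label{e:risk}
  \P(\hat Y_m\ne Y)\to2\,\E\bigl[\eta(X)(1-\eta(X))\bigr] .
\end{equation}
The last theorem says when, in that statement, it is enough to assume that the algorithm converges to \emph{some} value.

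\begin{theorem}
\label{t:risk}
Let $E$ and $q$ be as in Theorem~\ref{t:exact}.
\begin{enumerate}
  \item Let $M$ be Carleman and $K$ be $(q,M)$-small, and break ties by an ISIMIN. If, for almost every $x$, $\eta(X^x_m)$ converges in mean to a constant, then \eqref{e:risk} holds.
  \item If $M$ is not Carleman, there is a problem on a $(q,M)$-small set with $Y=\eta(X)$ such that, however ties are broken, $\eta(X^x_m)\to1-\eta(x)$ in mean for almost every $x$, and $\P(\hat Y_m\ne Y)\to1$.
\end{enumerate}
With $q=\sqrt2$, the second statement holds in every infinite-dimensional Banach space.
\end{theorem}

\begin{proof}
In the first case $K$ is faithful, so by Lemma~\ref{l:subsequence} the constant is $\eta(x)$ for almost every $x$.
The two quoted results give \eqref{e:risk}.

In the second case, take the measure and the labels of a reversing set, provided by Theorem~\ref{t:exact} or Corollary~\ref{c:exponent}.
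For every tie-breaking rule,
\[
  \E\bigl|\eta(X^x_m)-(1-\eta(x))\bigr|\le\P(F_m(x)),
  \qquad
  \P(\hat Y_m=Y)\le\int\P(F_m(x))\dif\mu(x) .
\]
The first bound tends to zero almost everywhere, and the second does so by dominated convergence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Al} J.~M. Aldaz. On the pointwise domination of a function by its maximal function. arXiv:1710.02033.

\bibitem{Ba} F.~Baudier. Metrical characterization of super-reflexivity and linear type of Banach spaces. \emph{Arch. Math.} 89, 2007.

\bibitem{Bo} J.~Bourgain. The metrical interpretation of superreflexivity in Banach spaces. \emph{Israel J. Math.} 56, 1986.

\bibitem{CG} F.~C\'erou and A.~Guyader. Nearest neighbor classification in infinite dimension. \emph{ESAIM Probab. Stat.} 10, 2006.

\bibitem{CC} T.~R. Cesari and R.~Colomboni. A nearest neighbor characterization of Lebesgue points in metric measure spaces. arXiv:2007.03937.

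\bibitem{Da} M.~M. Day. Some more uniformly convex spaces. \emph{Bull. Amer. Math. Soc.} 47, 1941.

\bibitem{Dv} A.~Dvoretzky. Some results on convex bodies and Banach spaces. In \emph{Proc. Internat. Sympos. Linear Spaces}, Jerusalem, 1961.

\bibitem{En} P.~Enflo. Banach spaces which can be given an equivalent uniformly convex norm. \emph{Israel J. Math.} 13, 1972.

\bibitem{GPWW} L.~Gy\"orfi, V.~G. Pestov, H.~Walk, and R.~Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

\bibitem{Ho} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem{Hy} T.~Hyt\"onen. A framework for non-homogeneous analysis on metric spaces, and the RBMO space of Tolsa. \emph{Publ. Mat.} 54, 2010.

\bibitem{Ja} R.~C. James. Uniformly non-square Banach spaces. \emph{Ann. of Math.} 80, 1964.

\bibitem{KSW} A.~Kontorovich, S.~Sabato, and R.~Weiss. Nearest-neighbor sample compression: efficiency, consistency, infinite dimensions. arXiv:1705.08184.

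\bibitem{Pe} V.~G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058.

\bibitem{Pi} G.~Pisier. \emph{Martingales in Banach Spaces}. Cambridge University Press, 2016.

\bibitem{Pr79} D.~Preiss. Invalid Vitali theorems. In \emph{Abstracta, 7th Winter School on Abstract Analysis}, 58--60, 1979.

\bibitem{Pr83} D.~Preiss. Dimension of metrics and differentiation of measures. In \emph{General Topology and its Relations to Modern Analysis and Algebra V}, 1983.

\bibitem{PRT} D.~Preiss, E.~Riss, and J.~Ti\v{s}er. A set of positive Gaussian measure with uniformly zero density everywhere. \emph{J. Eur. Math. Soc.} 23, 2439--2466, 2021.

\bibitem{PT} D.~Preiss and J.~Ti\v{s}er. Measures in Banach spaces are determined by their values on balls. \emph{Mathematika} 38, 1991.

\bibitem{SS} J.~J. Sch\"affer and K.~Sundaresan. Reflexivity and the girth of spheres. \emph{Math. Ann.} 184, 1970.

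\bibitem{St} C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.

\bibitem{WW} L.~R. Williams and J.~H. Wells. $L^p$ inequalities. \emph{J. Math. Anal. Appl.} 64, 1978.

\end{thebibliography}

\appendix

\section{Useful Classical Results}
\label{s:app}

A Banach space is \emph{superreflexive} if every Banach space finitely representable in it is reflexive.
This property is unaffected by passing to an equivalent norm or by adding a finite-dimensional summand.
See \cite[Chapter~11]{Pi} for an account that includes (A3) and (A5).

\begin{enumerate}
  \item[(A1)] (Carleman's inequality \cite[Section~1.3]{Ho}.)
  For positive numbers $t_n$, we have $\sum_n(t_1\cdots t_n)^{1/n}\le e\sum_nt_n$.

  \item[(A2)] (Day \cite{Da}.)
  If $E$ is uniformly convex, so is the space $\ell_2(E)$ of square-summable sequences in $E$.

  \item[(A3)] (James \cite{Ja}; Sch\"affer and Sundaresan \cite{SS}.)
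  If $E$ is not superreflexive, then for all $n\ge2$ and $\e>0$ its closed unit ball contains $y_1,\dots,y_n$ such that
  \[
    \|y_1+\dots+y_k-y_{k+1}-\dots-y_n\|>n-\e\qquad\text{for }1\le k<n .
  \]

  \item[(A4)] (Dvoretzky \cite{Dv}.)
  The space $\ell_2$ is finitely representable in every infinite-dimensional Banach space.

  \item[(A5)] (James; Enflo \cite{En}.)
  A Banach space is superreflexive if and only if it has an equivalent uniformly convex norm.
\end{enumerate}

\end{document}
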